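# When Lead Times Remove Coordination Traps: Global Convergence of Entropy-Regularized Multi-Agent Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Departments that learn separate policies for a shared profit can be trapped at a poor equilibrium. We show that differences in lead time can remove every such trap. We study finite, fully observed cooperative Markov games over a finite horizon. One agent acts immediately, and the physical state has bounded influence on profit and can be reset. Fix any entropy weight $\tau>0$. If the lead times differ pairwise by at least $C\log(L+1)$, where $L$ is the longest, then the regularized objective has exactly one stationary point. It is the global maximizer, and its profit per period is within $\tau\log|\mathcal A|$ of the centralized optimum, where $\mathcal A$ is the joint action set. The constant $C$ depends on $\tau$ but not on the horizon or the number of states, and the actions may interact strongly. Tabular independent natural policy gradient converges to this point almost surely, from any initialization and with any Robbins–Monro step sizes. For two agents, the entropy weight needed in the worst case has order $1/\log L$. It has order $\rho^L$ if the state mixes at rate $\rho\in(1/2,1)$ under all actions. Below these orders, local maxima can lose a constant per period. The results apply to joint replenishment and recommendation with bounded inventory and backlog.

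## 1. Introduction

A firm that gives each department its own policy must ask whether separate improvements lead to the best joint outcome. Jiang, Han, Peng, and Zhang (2025) train a replenishment agent and a recommendation agent on a common profit, with step sizes of different orders. They report large gains from coordination. They also note that the decomposition may end at a local equilibrium, and their global convergence statement concerns a one-period model under concavity assumptions. When does learning by separate departments reach the firm-wide optimum in the dynamic, nonconcave problem?

Step sizes cannot remove a poor equilibrium, because they do not change the stationary points. The model has a second kind of timescale, however. A recommendation acts at once, while an order acts after a lead time. We show that this physical separation changes the stationary points themselves.

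Consider any number of agents who decide simultaneously in every period and receive an entropy bonus. Suppose the physical state has bounded influence on profit, and an agent with no lead time can reset it. We prove that, once the lead times are sufficiently separated, the finite-horizon game has a unique equilibrium, and this equilibrium is globally optimal for the regularized objective. No concavity or weak coupling of rewards is assumed. No agent observes another's current choice, and the agents share no randomization device.

One might expect this because choices that take effect far apart barely interact. That reasoning is incomplete. An order arrives late but is *seen* at once, so other agents can react to it immediately. These reactions can amplify an exponentially small interaction into a constant loss per period. Without regularization, poor local maxima can therefore occur at every lead time. The entropy bonus makes the effect of the reactions quadratic in the interaction, and our proof shows that this stops the amplification over any horizon.

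We make three contributions.

1. **Uniqueness and optimality.** Theorem 1 establishes the result above, with a required separation that does not grow with the horizon.
2. **Sharp thresholds.** For two agents with lead times $L$ and $0$, Theorems 2 and 3 determine the worst-case entropy weight up to constant factors. Its order is $1/\log L$ for resettable systems and $\rho^L$ for systems that mix at rate $\rho\in(1/2,1)$.
3. **Global convergence.** Under the hypotheses of Theorem 1 or 2, tabular natural policy gradient with agent-specific step sizes converges to the global maximizer (Theorem 4). With exact values and constant steps, the iteration count is nearly linear in the horizon and independent of the number of states.

The results have limits. They concern tabular policies, and the required separation can be very large. Our inventory application bounds the stock and the backlog, whereas the base model of Jiang et al. does not.

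Section 2 reviews related work. Section 3 presents the model and the structural results. Section 4 treats learning, Section 5 treats inventory and recommendation, and Section 6 concludes. Proofs are in the appendix.

## 2. Literature Review

Three lines of research are closest to this paper.

**Policy optimization in cooperative games.** Independent policy gradient methods converge to Nash equilibria of Markov potential games (Leonardos et al. 2022, Ding et al. 2022). In static potential games, their entropy-regularized versions approach logit equilibria (Cen et al. 2022). Such equilibria can be far from optimal. Zhao et al. (2023) obtain global optimality by letting each agent condition on the current actions of its predecessors. Jin et al. (2024) bound the error of independent learning by the level of dependence among agents. Zhang et al. (2023) use entropy and weak interactions in networked systems. We derive weak interaction from timing, in games whose rewards and transitions may couple the agents strongly.

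**Timing and equilibrium selection.** Lagunoff and Matsui (1997) show that asynchronous moves select the efficient outcome in repeated pure coordination games. Our agents move simultaneously, and only the effects of their choices are staggered. Our solution concept is the logit equilibrium of McKelvey and Palfrey (1998). Our lower bounds use an idea of Benoit and Krishna (1985): multiple equilibria late in a game can support incentives earlier.

**Inventory control with long lead times.** Constant orders are asymptotically optimal in lost-sales systems (Goldberg et al. 2016), with an exponentially small gap (Xin and Goldberg 2016). Bai et al. (2023) prove asymptotic optimality of semi-open-loop policies in decision processes with a delayed and an immediate control. These papers show that a simple policy is good. We show that a game among unrestricted feedback policies has no poor equilibrium, which requires controlling the agents' reactions to one another.

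## 3. Theoretical Model and Insights

There are $K\ge2$ agents with finite action sets $\mathcal A_k$, and $\mathcal A=\prod_k\mathcal A_k$. Their integer lead times and the smallest gap are
$$L=L_1>\dots>L_K=0,\qquad \ell=\min_{k<K}(L_k-L_{k+1}).$$
In period $t\in\{1,\dots,T\}$, the agents simultaneously make choices $b=(b_1,\dots,b_K)$. The choice $b_k$ becomes the action $a^k_{t+L_k}$, and we call $t+L_k$ its *due date*. The joint action in force is $a_t=(a_t^1,\dots,a_t^K)$.

The physical state $x_t$ lies in a finite set, which may depend on $t$. The common reward is $r_t(x_t,a_t)\in[0,1]$, and $x_{t+1}=F_t(x_t,a_t,\xi_t)$ with independent shocks $\xi_t$. Every agent observes the state $s_t$, which consists of $x_t$ and the pipeline *entries* $a_u^k$ with $t\le u<t+L_k$.

**Assumption 1 (resettable system).** There are $D\ge1$, an integer $m\ge1$, $\beta>0$, and an action $a^\circ\in\mathcal A_K$ with the following properties. Start two copies of the physical system in any period $t$ from any two states, and give them the same shocks and actions.

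(a) If the actions are nonanticipative, and those of agents $1,\dots,K-1$ are fixed at least $m$ periods ahead, then
$$\mathbb E\sum_{n=t}^T|r_n(x_n,a_n)-r_n(x_n',a_n)|\le D.$$

(b) If $t+m\le T$, agent $K$ plays $a^\circ$ for $m$ periods, and the other actions are deterministic, then $\mathbb P(x_{t+m}=x'_{t+m})\ge\beta$.

Part (a) bounds the lasting effect of the initial state. Part (b) says that the immediate agent has some way, possibly costly, to erase that state.

A policy $\pi$ assigns a product distribution $\pi_t(s)=\prod_k\pi_{k,t}(s)$ to each period and state. For $Q:\mathcal A\to\mathbb R$ and a product distribution $p$, put
$$\Psi(Q,p)=\mathbb E_{b\sim p}Q(b)+\tau\sum_kH(p_k),\qquad \Phi(Q)=\max_{p\text{ product}}\Psi(Q,p),$$
where $H$ is Shannon entropy. The regularized values are given by $V^\pi_{T+1}=0$ and
$$Q_t^\pi(s,b)=r_t(x_t,a_t)+\mathbb E[V^\pi_{t+1}(s_{t+1})\mid s,b],\qquad V_t^\pi(s)=\Psi(Q_t^\pi(s,\cdot),\pi_t(s)).$$
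The training objective is $\mathcal L_\tau(\pi)=\sum_{t,s}V_t^\pi(s)$. We write $J(\pi)$ for the expected total reward, without entropy, from a given initial state. We write $J^*$ for its maximum over all centralized policies.

Telescoping gives the performance difference identity
$$V_t^{\pi'}(s)-V_t^\pi(s)=\mathbb E^{\pi'}\sum_{n=t}^T\Big[\Psi(Q_n^\pi(s_n,\cdot),\pi'_n(s_n))-\Psi(Q_n^\pi(s_n,\cdot),\pi_n(s_n))\Big].\tag{1}$$
Let $\bar Q_k^\pi(t,s,b_k)$ be the average of $Q_t^\pi(s,b)$ over the other agents' choices. For $\tau>0$, identity (1) shows that the stationary points of $\mathcal L_\tau$ are exactly the *logit equilibria*:
$$\pi_{k,t}(b_k\mid s)\propto\exp\big(\bar Q_k^\pi(t,s,b_k)/\tau\big)\quad\text{for all }k,t,s.$$

### 3.1. Separated Lead Times: A Unique and Optimal Equilibrium

A one-period example shows the trap. A unit sells for 10 and costs 20 if left unsold. A recommendation costs 5 and raises the purchase probability from 0.1 to 0.9. Expected profits are:

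| | No recommendation | Recommendation |
|---|---|---|
| No stock | 0 | −5 |
| Stock | −17 | 2 |

Doing nothing is a strict equilibrium. If the order were placed one period earlier, the recommender could see it and the trap would vanish. In a dynamic system, however, today's recommendation is chosen together with a new order, and both affect everything that follows.

Let $\pi^\circ$ be obtained by backward induction, choosing a maximizer in $\Phi$ at each state. Denote its values by $V^\circ$ and $Q^\circ$. This policy maximizes $\mathcal L_\tau$.

The *interaction* between two groups of arguments of a function $g$ is the largest value of
$$|g(v,w)-g(v',w)-g(v,w')+g(v',w')|,$$
where any remaining arguments are held at arbitrary common values. Let $\iota_k(Q)$ be the interaction between $b_k$ and $(b_{k+1},\dots,b_K)$, and let $\iota(Q)=\sum_{k<K}\iota_k(Q)$. The next statement is a standard contraction criterion.

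**Proposition 1.** Suppose $\tau>0$ and
$$(K-1)\,\iota(Q_t^\circ(s,\cdot))\le2\tau\quad\text{for all }t,s.\tag{W}$$
Then $\pi^\circ$ is the only stationary point of $\mathcal L_\tau$, and $J(\pi^\circ)\ge J^*-T\tau\log|\mathcal A|$ from every initial state.

Our main result is that lead times enforce (W).

**Theorem 1.** Let Assumption 1 hold and let $\tau>0$. There is a constant $C$, depending only on $K,|\mathcal A|,D,m,\beta,\tau$, such that the following hold for every horizon $T$ whenever $\ell\ge C\log(L+1)$.

(a) Condition (W) holds. Hence $\mathcal L_\tau$ has exactly one stationary point, which is its global maximizer and loses at most $\tau\log|\mathcal A|$ per period against the centralized optimum.

(b) For $k<K$, changing the physical state and the pipelines of agents $k+1,\dots,K$ changes $\pi^\circ_{k,t}(s)$ by at most $e^{-\ell/C}$ in total variation.

For two agents, or for equally spaced lead times, the hypothesis holds for all sufficiently large $\ell$. Part (b) says that a planning hierarchy emerges although every agent sees everything. Each agent with a lead time nearly ignores the current physical state and the plans of agents with shorter lead times.

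### 3.2. Two Agents: How Much Entropy Is Needed

For $K=2$, the system *mixes at rate* $\rho\in(0,1)$ if the following holds in each period. Given the action of agent 1 in force, the laws of $x_{t+1}$ under any two pairs $(x_t,a_t^2)$ are within $\rho$ in total variation.

**Theorem 2.** Let $K=2$. Condition (W) holds for every horizon in either of the following cases.

(a) Assumption 1 holds, $\tau\ge2m(D+1)/\log L$, and $L$ exceeds a constant depending only on $D,m,\beta,|\mathcal A_2|$.

(b) The system mixes at rate $\rho$, and $\tau\ge10\rho^{L-1}/(1-\rho)^2$.

In case (b), an exponentially small bonus leaves a single equilibrium with an exponentially small loss per period. Neither order can be improved.

**Theorem 3.** For each $\rho\in(1/2,1)$ there is $c>0$ with the following property. For all $L\ge1$ and $T\ge L/c$, there are two-agent games with binary actions and binary physical state such that:

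(a) one game satisfies Assumption 1 with $D=m=\beta=1$ and, for every $0\le\tau\le c/\log(L+1)$, has a local maximizer $\pi$ of $\mathcal L_\tau$ with $J(\pi)\le J^*-cT$;

(b) another mixes at rate $\rho$ and has such a local maximizer for every $0\le\tau\le c\rho^L$.

In the mixing case, changing $\tau$ by a constant factor thus moves the worst equilibrium loss per period from order one to order $\rho^L$.

### 3.3. From Structure to Algorithms

The proof of Theorem 1 follows four copies of the system. They combine two versions of the near future with two versions of a distant commitment. Agents with short lead times bring the two near futures together before the commitment falls due. Agents with long lead times could transmit the difference through their new choices, but the entropy bonus makes this effect second order.

Condition (W) also makes the agents' responses a contraction in a maximum seminorm. As in asynchronous stochastic approximation (Tsitsiklis 1994), such a contraction tolerates arbitrary relative learning speeds.

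## 4. A Multi-Timescale Learning Guarantee

Agent $k$ keeps a table $\theta_k(t,s,b_k)$ and plays $\pi_k\propto e^{\theta_k/\tau}$. At iteration $n$, all agents update
$$\theta_k[n+1]=(1-\varepsilon_k[n])\,\theta_k[n]+\varepsilon_k[n]\big(\bar Q_k^{\pi[n]}+\mathcal M_k[n]\big),\tag{2}$$
where $\varepsilon_k[n]\in(0,1]$ is deterministic and $\mathcal M_k[n]$ is the estimation error. This is entropy-regularized natural policy gradient, a tabular counterpart of the trust-region updates used by Jiang et al.

**Assumption 2.** For each $k$, $\sum_n\varepsilon_k[n]=\infty$ and $\sum_n\varepsilon_k[n]^2<\infty$. Conditional on the past, $\mathcal M_k[n]$ has a uniformly bounded second moment and a mean that tends to zero almost surely.

No relation between the agents' step sizes is required. A model-free estimator meets the condition on the errors: sample $(t,s,b_k)$ uniformly, simulate the regularized return, and divide by the sampling probability.

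**Theorem 4.** Suppose (W) holds, as it does under the hypotheses of Theorem 1 or 2.

(a) Under Assumption 2, $\pi[n]\to\pi^\circ$ almost surely, from every initialization.

(b) Let $B=T(1+\tau\log|\mathcal A|)$ and $0<\delta\le\min\{1,\tau/(KT)\}$. Suppose the errors are zero, all steps lie in $[\varepsilon,1]$ with $\varepsilon>0$, and the initial table entries lie in $[0,B]$. Then $V^\circ-V^{\pi[n]}\le\delta$ at every period and state once
$$n\ge T\Big\lceil\frac2\varepsilon\log\frac{4B}{\delta}\Big\rceil.$$

Part (b) counts iterations with exact values. The tables themselves grow exponentially with the lead times.

## 5. Application to Inventory and Recommendation

Take $N\ge2$ products and $M\ge1$ customers, with the willingness dynamics used in the experiments of Jiang et al.:
$$R_t^{ij}=\eta R_{t-1}^{ij}+(\bar R-\eta R_{t-1}^{ij})\alpha_t^{ij},\qquad \eta\in(0,1).$$
Initial willingness profiles come from a finite subset of $[0,\bar R]^{N\times M}$. Each customer $j$ independently demands one product, choosing $i$ with probability proportional to $e^{R_t^{ij}}$.

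Agent $K$ chooses $\alpha_t$ from a finite subset of $[0,1]^{N\times M}$ that contains the all-ones matrix. Each other agent is a supply channel and chooses from a finite set of nonnegative integer order vectors.

After arrivals are added and demand is subtracted, each net inventory is clipped to a fixed integer interval of width $W\ge1$. This covers bounded backlog, and also lost sales with a storage limit. Profit is any fixed function of inventory, orders falling due, demand, and recommendation, rescaled to $[0,1]$. Fixed ordering costs are allowed.

**Corollary 1.** This model satisfies Assumption 1 with constants independent of the horizon and the lead times. For each $\epsilon>0$, there is therefore a constant $C$ such that the following holds for every $T$. If $\ell\ge C\log(L+1)$, $\tau=\epsilon/\log|\mathcal A|$, and Assumption 2 holds, then (2) converges almost surely from every initialization to a policy within $\epsilon$ per period of the centralized optimum.

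## 6. Conclusions

In finite-horizon resettable systems, sufficiently separated lead times and an entropy bonus leave one equilibrium, and it maximizes the regularized objective. Separate departments can then learn it at any relative speed. Lead times alone do not suffice, and for two agents we have determined the order of the bonus required. Unbounded backlog, stationary infinite-horizon policies, and function approximation are not covered. We also do not know whether the factor $\log(L+1)$ is needed when $K\ge3$.

# Appendix

## EC.1. Supplementary Materials for Section 3

For a function $g$ on a finite set, write $\operatorname{osc}g=\max g-\min g$ and $\operatorname{lse}g=\tau\log\sum e^{g/\tau}$. Let $\operatorname{sm}g$ be the distribution proportional to $e^{g/\tau}$. In Sections EC.1.1–EC.1.3, $V$ and $Q$ mean $V^\circ$ and $Q^\circ$.

### EC.1.1. One-Period Estimates

**Lemma EC.1.**

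(a) For functions $g,g'$ and any distribution $p$,
$$\operatorname{TV}(\operatorname{sm}g,\operatorname{sm}g')\le\frac{\operatorname{osc}(g-g')}{4\tau},\qquad \tau\operatorname{KL}(\operatorname{sm}g\,\|\operatorname{sm}g')\le\frac{\operatorname{osc}(g-g')^2}{8\tau},$$
$$0\le\tau\log\mathbb E_pe^{g/\tau}-\mathbb E_pg\le\frac{(\operatorname{osc}g)^2}{8\tau}.$$

(b) For any $G:\mathcal A\to\mathbb R$, we have $0\le\operatorname{lse}G-\Phi(G)\le\iota(G)^2/(2\tau)$.

(c) Let $\bar G_k(\theta)$ be agent $k$'s expected payoff vector when each other agent $j$ plays $\operatorname{sm}\theta_j$. If $(K-1)\iota(G)\le2\tau$, then
$$\operatorname{osc}\big(\bar G_k(\theta)-\bar G_k(\theta')\big)\le\tfrac12\max_j\operatorname{osc}(\theta_j-\theta'_j).$$

*Proof.* (a) A random variable whose range has length $R$ has variance at most $R^2/4$. Along the segment from $g'$ to $g$, the derivative of the probability of a set $E$ is $\operatorname{Cov}(\mathbf 1_E,g-g')/\tau$. Cauchy–Schwarz gives the first bound. The other two quantities are first-order Taylor remainders of a log-partition function, whose second derivative is a variance divided by $\tau$.

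(b) Fix $b^0$. Move from $b$ to $b^0$ by resetting coordinates in the order $1,\dots,K$. For $k<K$, the $k$th increment is within $\iota_k(G)$ of a function of $b_k$ alone, and the last increment depends only on $b_K$. Thus $G=G_0+R$, where $G_0$ is additive and $|R|\le\iota(G)$. The distribution $p=\operatorname{sm}G_0$ is a product, and (a) gives
$$\operatorname{lse}G=\operatorname{lse}G_0+\tau\log\mathbb E_pe^{R/\tau}\le\Psi(G,p)+\frac{\iota(G)^2}{2\tau}.$$
Also $\Phi(G)\le\operatorname{lse}G$, since $\operatorname{lse}G$ is the maximum of $\mathbb E_pG+\tau H(p)$ over all joint distributions.

(c) Any two coordinates have interaction at most $\iota(G)$. Replacing $p_j$ by $p_j'$ therefore changes agent $k$'s payoff vector by a vector of oscillation at most $\iota(G)\operatorname{TV}(p_j,p'_j)$. Sum over $j\ne k$ and use (a). ∎

**Proof of Proposition 1.** A maximizer in $\Phi$ is a logit equilibrium of the stage game. By Lemma EC.1(c), it is the only one. An equilibrium that agrees with $\pi^\circ$ after period $t$ faces the stage games $Q_t^\circ$, so it also agrees in period $t$. Backward induction gives uniqueness.

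Some deterministic Markov policy attains $J^*$, and it is a product policy. Hence $V_1^\circ\ge J^*$. The total entropy bonus is at most $T\tau\log|\mathcal A|$. ∎

**Lemma EC.2.** Let Assumption 1 hold and $\ell\ge m$. Changing the physical state changes $V_t$ by at most $D$. Changing one entry changes $V_t$ by at most $D+1$. Changing one choice changes $Q_t$ by at most $D+1$.

*Proof.* Let $s,s'$ differ only in the physical state. The distribution $\pi_t^\circ(s)$ is feasible at $s'$, so
$$V_t(s)-V_t(s')\le\mathbb E_{b\sim\pi^\circ_t(s)}[Q_t(s,b)-Q_t(s',b)].$$
Iterate with common shocks and apply Assumption 1(a).

Next change an entry due at $u$. If $u>T$, no value changes. Otherwise $V_u$ changes by at most $1+D$. Since $\Phi$ is 1-Lipschitz in the supremum norm, the same bound holds in earlier periods. The claim for $Q_t$ follows from these two bounds. ∎

### EC.1.2. Propagating an Interaction

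Fix $k<K$ and $1\le d\le\ell$. The newest entry of agent $k$ in period $t$ is due at $w=t+L_k-1$. Let $\varphi_{k,t}(d)$ be the interaction in $V_t$ between

- this entry, and
- the physical state together with all entries due at or before $w-d$.

If $w>T$, then $\varphi_{k,t}(d)=0$.

The choice $b_k$ affects neither the current reward nor the next physical state. This gives the following fact.

> **(★)** Suppose two state–choice pairs in period $n$ agree on all entries and choices due after $n+L_k-d$. Then the difference of their $Q_n$-values, as a function of a common choice $b_k$, has oscillation at most $\varphi_{k,n+1}(d)$.

In particular,
$$\iota(Q_n(s,\cdot))\le I_n:=\sum_{j<K}\varphi_{j,n+1}(\ell).\tag{EC.1}$$

Now fix $k,t,d$ with $w\le T$, and put $u=w-d$. Note that $u\ge t+L_{k+1}-1$. For $t\le n\le w$, write a state as $(y,z)$. Here $z$ lists the entries of agents $1,\dots,k$ due after $u$, and $y$ is the rest. Write a choice as $(\sigma,f)$, where $\sigma$ belongs to agents $1,\dots,k$. Define
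$$M_n=V_n(y,z)-V_n(y,z')-V_n(y',z)+V_n(y',z').$$
Every mixed difference in the definition of $\varphi_{k,t}(d)$ has the form $M_t$, with $z$ and $z'$ agreeing at due dates before $w$.

For each period $n<w$, fix reference values $y^0,f^0$ and set
$$\nu_z=\operatorname{sm}Q_n((y^0,z),(\cdot,f^0)),\qquad U_{y,z}(f)=\mathbb E_{\sigma\sim\nu_z}Q_n((y,z),(\sigma,f)),$$
$$\mu_{y,\lambda}=\operatorname{sm}\big(\lambda U_{y,z}+(1-\lambda)U_{y,z'}\big).$$
Evolve $(y,y',z,z')$ as follows.

1. Draw $\lambda$ uniformly from $[0,1]$.
2. Advance $y$ with $f\sim\mu_{y,\lambda}$ and $y'$ with $f'\sim\mu_{y',\lambda}$, using the physical dynamics. These two moves may be coupled in any way.
3. Independently, advance $z$ with $\sigma\sim\nu_z$ and $z'$ with $\sigma'\sim\nu_{z'}$.

The new entries of $z$ and $z'$ are due after $w$. So $z$ and $z'$ always agree on the actions in force before $w$, and step 2 is well defined.

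**Lemma EC.3.** For $t\le n<w$,
$$\big|M_n-\mathbb E[M_{n+1}\mid y,y',z,z']\big|\le\frac{I_n^2}{\tau}+\frac{g_n^2}{4\tau},$$
where $g_n=\varphi_{k,n+1}(\min\{\ell,d+n-t+1\})+\sum_{j<k}\varphi_{j,n+1}(\ell)$.

*Proof.* Put $W_z(\sigma)=Q_n((y^0,z),(\sigma,f^0))$ and $G(\sigma,f)=Q_n((y,z),(\sigma,f))-W_z(\sigma)$. The entries in $y$ and the choices in $f$ are due no later than $\max\{u,n+L_{k+1}\}$. Changing $\sigma$ one coordinate at a time and applying (★) gives $\operatorname{osc}G(\cdot,f)\le g_n$. Moreover,
$$\operatorname{lse}Q_n((y,z),\cdot)=\operatorname{lse}W_z+\tau\log\sum_f\mathbb E_{\sigma\sim\nu_z}e^{G(\sigma,f)/\tau}.$$
Lemma EC.1(a,b) and (EC.1) now give
$$V_n(y,z)=\kappa_n(z)+\operatorname{lse}U_{y,z}+e_n(y,z),\qquad-\frac{I_n^2}{2\tau}\le e_n\le\frac{g_n^2}{8\tau},$$
where $\kappa_n(z)$ does not depend on $y$.

The terms $\kappa_n$ cancel in $M_n$, and the four errors contribute at most the stated bound. Finally,
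$$\operatorname{lse}U_{y,z}-\operatorname{lse}U_{y,z'}=\int_0^1\mathbb E_{f\sim\mu_{y,\lambda}}\big[U_{y,z}(f)-U_{y,z'}(f)\big]\,d\lambda.$$
The current rewards cancel in the integrand. The right side is therefore the expected difference of $V_{n+1}$ at the successors of $(y,z)$ and $(y,z')$. Subtract the same identity for $y'$. ∎

The next lemma is a form of the coupling estimate of Bressaud et al. (1999).

**Lemma EC.4.** Let $h(i)=\min\{1-p,C_0e^{-c_0i}\}$, with $p\in(0,1)$ and $C_0,c_0>0$. Let $Z_0,\dots,Z_{N-1}$ be binary random variables, and let $i_n$ count the consecutive zeros immediately before index $n$. Suppose
$$\mathbb P(Z_n=1\mid Z_0,\dots,Z_{n-1})\le h(i_n)+\epsilon.$$
Then $\mathbb P(Z_j=1\text{ for some }j\ge n)\le Ae^{-an}+N\epsilon$, where $A,a>0$ depend only on $p,C_0,c_0$.

*Proof.* Realize the sequence with independent uniforms $\omega_n$, setting $Z_n=1$ when $\omega_n$ is at most its conditional probability. Let $Y_0=0$. Set $Y_{n+1}=0$ if $\omega_n\le h(Y_n)$, and $Y_{n+1}=Y_n+1$ otherwise.

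Except with probability $N\epsilon$, no $\omega_n$ with $n<N$ lies in $(h(Y_n),h(Y_n)+\epsilon]$. In that case, since $h$ is nonincreasing, induction shows that $i_n\ge Y_n$ and that $Z_n=1$ implies $Y_{n+1}=0$.

The return time $R$ of $Y$ to zero satisfies $\mathbb P(R=\infty)=\prod_i(1-h(i))>0$ and $\mathbb P(R=i+1)\le h(i)$. Hence $\chi:=\mathbb E[e^{aR};R<\infty]<1$ for some $a>0$. By renewal, $\sum_je^{aj}\mathbb P(Y_j=0)=1/(1-\chi)$, which gives the claim. ∎

### EC.1.3. Uniqueness

**Proof of Theorem 1.** Call a constant *basic* if it depends only on $K,|\mathcal A|,D,m,\beta,\tau$. We choose positive basic constants $C_k,c_k,d_k$ in the order $k=K-1,\dots,1$. We then put
$$c=\min_kc_k,\qquad \Gamma=\max\Big\{1,\ \max_kC_k,\ \frac{8K^2(D+1)L^2}{\tau}\Big\},$$
$$\zeta_k=\Gamma^{K-k}e^{-c\ell},\qquad I=2\sum_{k<K}\zeta_k.$$
Since $\Gamma$ is at most a basic multiple of $L^2$, the condition $\ell\ge C\log(L+1)$ with a large basic $C$ ensures
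$$\ell\ge\max\{m,\max_kd_k\},\qquad \frac{4LI^2}{\tau}\le e^{-c\ell},\qquad KI\le2\tau e^{-c\ell/2}.\tag{EC.2}$$

We prove by backward induction on $t$ that
$$\varphi_{k,t}(d)\le C_ke^{-c_kd}+\zeta_k\qquad(k<K,\ d_k\le d\le\ell).\tag{EC.3}$$
This is immediate for $t=T+1$. Assume it for all periods after $t$. In those periods $\varphi_{j,\cdot}(\ell)\le2\zeta_j$, so $I_n\le I$ for $n\ge t$. Lemma EC.2 bounds every $\varphi_{j,\cdot}(d)$ by $2(D+1)$. Hence, with $C_j'=C_j+2(D+1)e^{c_jd_j}$,
$$\varphi_{j,n+1}(\min\{i+1,\ell\})\le C_j'e^{-c_ji}+2\zeta_j\qquad(i\ge0,\ n\ge t).\tag{EC.4}$$
Fix $k$ and $d\in[d_k,\ell]$ with $w\le T$, and run the process of Section EC.1.2.

*Step 1: the coupling.* Use common shocks for $y$ and $y'$. Given $\lambda$, draw $f$ and $f'$ one coordinate at a time, in the order $j=k+1,\dots,K$. Each coordinate is drawn from its conditional law given the earlier coordinates of its own copy.

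Such a law is a mixture of full conditionals of $\mu_{y,\lambda}$. Each full conditional is the softmax of an average of $Q_n$-values, and the averaging weights $\lambda\nu_z$ and $(1-\lambda)\nu_{z'}$ are the same in both copies. By Lemma EC.2, every action has conditional probability at least
$$p_0=e^{-(D+1)/\tau}/|\mathcal A|.$$

For $j<K$, couple the two laws maximally. For $j=K$, toss an independent coin with success probability $p_0$. On success, both copies play $a^\circ$. Otherwise couple the residual laws maximally. Once $y=y'$, the copies remain equal.

*Step 2: the pipelines merge.* For $v>u$ and $k\le j<K$, let $E_j(v)$ be the event that the copies disagree on some entry due at or after $v$ of an agent in $\{k+1,\dots,j\}$. All such entries are drawn during the process, because $u\ge t+L_{k+1}-1$. The event $E_k(v)$ is empty.

For $j>k$, let $v_0=u+\lceil(v-u)/2\rceil$. Set $Z_i=1$ if the two entries of agent $j$ due at $v_0+i$ disagree and, when they are drawn, $E_{j-1}(v_0)$ has not yet occurred. Otherwise set $Z_i=0$. There are at most $L$ such variables.

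Consider the draw due at $e\ge v_0$. Suppose $E_{j-1}(v_0)$ has not yet occurred and the preceding $i$ values of $Z$ are zero. Then the copies agree on all existing entries and new choices of agents $1,\dots,j$ due at or after $e-i$. The entries and choices of agents $j+1,\dots,K$ are due by $e-\ell$. So (★) applies with distance $\min\{i+1,\ell\}$ to every pair of full conditionals in the two mixtures. By Lemma EC.1(a) and (EC.4), the disagreement probability is at most
$$\min\Big\{1-p_0,\ \frac{C'_je^{-c_ji}}{4\tau}\Big\}+\frac{\zeta_j}{\tau}.$$
Lemma EC.4 gives
$$\mathbb P(E_j(v))\le\mathbb P(E_{j-1}(v_0))+Ae^{-a\lfloor(v-u)/2\rfloor}+\frac{L\zeta_j}{\tau}.$$
Iterating over $j$, we obtain
$$\mathbb P(E_{K-1}(v))\le A'e^{-a'(v-u)}+\frac L\tau\sum_{k<j<K}\zeta_j.\tag{EC.5}$$
The constants $A',a'$ depend only on the basic parameters and on $(C_j,c_j,d_j)$ for $j>k$.

*Step 3: the physical states merge.* Let $v_0=u+\lceil d/2\rceil$, which is at least $t$. Between periods $v_0$ and $w$ there are $\lfloor d/(2m)\rfloor$ consecutive blocks of length $m$.

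Suppose $E_{K-1}(v_0)$ has not occurred at the start of a block. Then $y$ and $y'$ can differ only in the physical state. If they do not differ, they stay equal. If they do, the actions of agents $1,\dots,K-1$ for the block are already fixed and common, since $\ell\ge m$. By Assumption 1(b), with probability at least $\beta p_0^m$ all coins succeed and the physical states agree at the end of the block. Therefore
$$\mathbb P(x_w\ne x'_w)\le\mathbb P(E_{K-1}(v_0))+(1-\beta p_0^m)^{\lfloor d/(2m)\rfloor}.\tag{EC.6}$$

*Step 4: closing the induction.* By Lemma EC.2, $|M_w|$ is at most $2(D+1)$ times the number of coordinates on which $y$ and $y'$ differ in period $w$, counting the physical state as one coordinate. The expectation of this number is at most
$$\mathbb P(x_w\ne x_w')+K\sum_{v=w}^{w+L-1}\mathbb P(E_{K-1}(v)).$$
Thus (EC.5) and (EC.6) give
$$\mathbb E|M_w|\le\tfrac12C_ke^{-c_kd}+\frac{4K(D+1)L^2}{\tau}\sum_{k<j<K}\zeta_j\le\tfrac12C_ke^{-c_kd}+\tfrac12\zeta_k.$$
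The first inequality is where we choose $C_k$ and $c_k$. They depend only on the basic parameters and on constants with index $j>k$, so the choice is not circular. Now choose $d_k\ge1$ so that $C_ke^{-c_kd_k}\le2\tau c_k$.

The induction hypothesis gives $g_n\le C_ke^{-c_k(d+n-t+1)}+I$. Summing Lemma EC.3 over at most $L$ periods,
$$|M_t-\mathbb EM_w|\le\frac{2LI^2}{\tau}+\frac{C_k^2e^{-2c_kd}}{4\tau c_k}\le\tfrac12\zeta_k+\tfrac12C_ke^{-c_kd}.$$
The last step uses (EC.2) and $d\ge d_k$. Adding the two estimates proves (EC.3).

Part (a) now follows from (EC.1), (EC.2), and Proposition 1.

For part (b), change the physical state and the entries and choices of agents $k+1,\dots,K$. By (★), agent $k$'s payoff vector changes by a vector of oscillation at most $2\zeta_k$. Changing the choice of an agent $j<k$ adds at most $2\zeta_j$. The equilibrium logits are averages of these payoff vectors, so their difference has oscillation at most $I$. The total variation distance is at most $I/(4\tau)\le e^{-c\ell/2}$. Take $C\ge2/c$. ∎

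**Proof of Theorem 2.** Take $k=1$ and $d=\ell=L$, so that $y$ is the physical state. Suppose the coupling keeps equal states together and satisfies $\mathbb P(x_{t+i}\ne x'_{t+i})\le\varrho_i$, with $\varrho_0=1$. Put $S=\sum_i\varrho_i$. Suppose also that changing the physical state changes $V$ by at most $D$.

Let $\varphi^*=4D\varrho_{L-1}$, and assume $\varphi_{1,n}(L)\le\varphi^*$ for $n>t$. The error in Lemma EC.3 is zero when $y=y'$. Therefore
$$\varphi_{1,t}(L)\le2D\varrho_{L-1}+\frac{5S(\varphi^*)^2}{4\tau}.$$
The right side is at most $\varphi^*$ if
$$\tau\ge10DS\varrho_{L-1}.\tag{EC.7}$$
This condition also gives $\varphi^*\le2\tau$. By backward induction and (EC.1), it implies (W).

(a) Use the coupling of Step 1 with $p_0=e^{-(D+1)/\tau}/|\mathcal A_2|$. With $\chi=\beta p_0^m$, we may take $\varrho_i=(1-\chi)^{\lfloor i/m\rfloor}$ and $S=m/\chi$. The bound on $\tau$ gives $\chi\ge\beta|\mathcal A_2|^{-m}L^{-1/2}$. The right side of (EC.7) is then $O(\sqrt L\,e^{-c'\sqrt L})$ for some $c'>0$. This is below $2m(D+1)/\log L$ for large $L$.

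(b) Couple the next physical states maximally, so that $\varrho_i=\rho^i$. The oscillation of $V_t$ in the physical state is at most $1+\rho$ multiplied by that of $V_{t+1}$, in the sense that $D_t\le 1+\rho D_{t+1}$. We may therefore take $D=S=1/(1-\rho)$, and (EC.7) is the stated condition. ∎

### EC.1.4. Sharpness

**Proof of Theorem 3.** Write $q,\alpha\in\{0,1\}$ for the two agents' choices. Put $t_0=T-L$, $\mu=(2\rho)^{1/3}>1$, and $\nu=(1-1/\mu)/4$.

*A stage game.* Consider the payoff
$$g\,\mathbf 1\{q=\alpha\}+\kappa(q+\alpha),\qquad g\ge\mu\kappa>0.\tag{EC.8}$$
Identify a product distribution with the two probabilities of playing 1. On $[0,\nu]^2$, both partial derivatives of the expected payoff are at most
$$\kappa-g(1-2\nu)\le-\kappa(\mu-1)/2.$$
Let $0\le\tau\le c_0\kappa$, where $c_0>0$ is small and depends only on $\rho$. Then a maximizer of $\Psi$ on this square has both coordinates below $\nu$, so it is a local maximizer on $[0,1]^2$. Call it *low*.

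The low value is at most $g+2\tau\log2$, while the global maximum is at least $g+2\kappa$. For small $c_0$, their difference is at least $2\kappa/\mu$.

*Part (b).* For $t\le t_0$, let $x_{t+1}=\alpha_t$ with probability $(1+\rho)/2$. For $t>t_0$, let $x_{t+1}=x_t$ with that probability. This system mixes at rate $\rho$.

A choice of 1 by either agent in period $t\le t_0$ earns
$$\kappa_t=\tfrac13\min\{1,\rho^L\mu^{t_0-t-1}\}$$
when it falls due. In period $T$, there is a further reward of $1/3$ if $x_T$ equals the entry of agent 1 due then. All rewards lie in $[0,1]$.

Choices after $t_0$ are irrelevant, and we make them uniform. We construct $\pi$ backward so that, for $t\le t_0+1$,
$$V_t^\pi(s)=\text{constant}+(\text{rewards committed in the pipeline})+\Delta_t\mathbf 1\{x_t=\text{newest entry}\}.$$
This holds at $t_0+1$ with $\Delta_{t_0+1}=\rho^{L-1}/3$.

If it holds at $t+1$, then every stage game in period $t$ equals (EC.8) up to a constant, with $g=\rho\Delta_{t+1}$ and $\kappa=\kappa_t$. Use a global maximizer when $x_t$ equals the newest entry, and a low maximizer otherwise. This preserves the form of $V^\pi$, with $\Delta_t\ge2\kappa_t/\mu$. The requirement $g\ge\mu\kappa$ holds at $t_0$, and it propagates because
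$$\rho\Delta_t\ge\mu^2\kappa_t\ge\mu\kappa_{t-1}.$$
The construction is valid for all $\tau\le c_0\rho^L/(3\mu)$. Every stage policy is a local maximizer of its stage objective, so (1) shows that $\pi$ is a local maximizer of $\mathcal L_\tau$.

Always playing 1 collects every $\kappa_t$ and maximizes the expected final reward. Under $\pi$, in each period $2\le t\le t_0$, the physical state differs from the newest entry with probability at least $(1-\rho)/2$. In that case $\alpha_t=0$ with probability at least $3/4$. Hence
$$J^*-J(\pi)\ge\tfrac38(1-\rho)\sum_{t=2}^{t_0}\kappa_t.\tag{EC.9}$$
All but $O(L)$ of the $\kappa_t$ equal $1/3$, which proves (b).

*Part (a).* Modify the periods $t_0<t<T$. Now $\alpha_t=1$ preserves the physical state and earns $1/3$, while $\alpha_t=0$ redraws it uniformly. Set $\kappa_t=\rho/(6\mu)$ for all $t\le t_0$. Only the final reward depends on the physical state, and action 0 merges two copies under common shocks. So Assumption 1 holds with $a^\circ=0$ and $D=m=\beta=1$.

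For $t>t_0$, let $\Delta_t$ be the advantage of the physical state matching the entry due at $T$. Then $\Delta_T=1/3$. For $\tau>0$ and $\Delta=\Delta_{t+1}\in[0,1/3]$,
$$\Delta_t=\tau\log\frac{e^{(1/3+\Delta)/\tau}+e^{\Delta/(2\tau)}}{e^{1/(3\tau)}+e^{\Delta/(2\tau)}}\in\big[\Delta-\tau e^{-1/(6\tau)},\ \Delta\big].$$
For $\tau=0$, we have $\Delta_t=\Delta$. If $\tau\le c/\log(L+1)$ with $c$ small, it follows that $\Delta_{t_0+1}\ge1/6$, and the earlier construction applies.

A redraw forgoes $1/3$ and gains at most $1/6$ in expectation. Always playing 1 therefore maximizes the expected sum of the preservation rewards and the final reward, and (EC.9) holds again. ∎

## EC.2. Supplementary Materials for Section 4

**Proof of Theorem 4.** Put $\theta_k^\circ=\bar Q_k^{\pi^\circ}$.

(a) Define $N_k[0]=0$ and $N_k[n+1]=(1-\varepsilon_k[n])N_k[n]+\varepsilon_k[n]\mathcal M_k[n]$. The centered errors, weighted by the steps, form an $L^2$-bounded martingale series, and the conditional means vanish. Summation by parts then gives $N_k[n]\to0$ almost surely.

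The sequence $\theta_k-N_k$ obeys (2) with the error term removed, so it is bounded. We also use an elementary fact: if $v_{n+1}\le(1-\varepsilon_n)v_n+\varepsilon_nh_n$, with $\varepsilon_n\in(0,1]$ and $\sum\varepsilon_n=\infty$, then $\limsup v_n\le\limsup h_n$.

Suppose the policies converge to $\pi^\circ$ in all periods after $t$. Then $Q_t^{\pi[n]}\to Q_t^\circ$. At a fixed state of period $t$, let
$$e=\max_k\limsup_n\operatorname{osc}(\theta_k[n]-\theta_k^\circ)<\infty.$$
Apply the elementary fact to $\operatorname{osc}(\theta_k-N_k-\theta_k^\circ)$ for each $k$. Lemma EC.1(c) gives $e\le e/2$, so $e=0$. Backward induction completes the proof.

(b) Let $e_t[n]$ be the largest value of $\operatorname{osc}(\theta_k[n]-\theta_k^\circ)$ over the agents and the states of period $t$. All table entries stay in $[0,B]$, so $e_t[n]\le2B$.

In a stage objective $\Psi(Q_t^\circ(s,\cdot),\cdot)$, replace $\pi_k^\circ$ by $\pi_k$ one agent at a time. Each replacement loses
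$$\tau\operatorname{KL}(\pi_k\|\pi_k^\circ)+\langle\pi_k^\circ-\pi_k,\ h-\theta_k^\circ\rangle\le\frac{e_t^2}{8\tau}+\frac{e_t}{4\tau}\cdot\frac{e_t}2=\frac{e_t^2}{4\tau}.$$
Here $h$ is agent $k$'s payoff vector against the current hybrid profile, and we used Lemma EC.1(a,c).

If $e_{t'}[n]\le\delta$ for all $t'>t$, then (1) gives
$$0\le Q_t^\circ-Q_t^{\pi[n]}\le\frac{KT\delta^2}{4\tau}\le\frac\delta4.$$
By (2) and Lemma EC.1(c),
$$e_t[n+1]-\delta/2\le(1-\varepsilon/2)\,(e_t[n]-\delta/2)^+.$$
After $\lceil(2/\varepsilon)\log(4B/\delta)\rceil$ further iterations, $e_t$ is at most $\delta$ and remains so. Repeat for $t=T,\dots,1$, and apply (1) once more. ∎

## EC.3. Supplementary Materials for Section 5

**Proof of Corollary 1.** The physical state consists of the net inventories and the willingness profile. Generate each customer's choice by adding independent Gumbel shocks to willingness and taking the largest coordinate.

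Start two copies in period $t$ with common actions and shocks. Their willingness profiles in period $n$ differ by at most $\bar R\eta^{n-t}$ in each coordinate. Differences of Gumbel variables have a bounded density. So the conditional probability that some customer chooses differently in period $n$ is at most $C_0\eta^{n-t}$, for a constant $C_0$.

A customer chooses product $i$ in both copies if its shock exceeds all the others by more than $\bar R$. This has probability $\gamma=1/(1+(N-1)e^{\bar R})$. Put $m=2WN$ and $\beta=\gamma^{Mm}$. Any prescribed sequence of choices over $m$ periods then occurs in both copies with probability at least $\beta$.

Consider a block of $m$ periods whose arrivals are known at its start. Give each product its own window of $2W$ periods, and prescribe demand in that window as follows.

- If the product's arrivals in the window total at least $W$, nobody demands it. Both copies reach the upper bound.
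- Otherwise, everybody demands it. The higher copy reaches the lower bound during the window, and by monotonicity the copies then coincide.

Equal inventories stay equal under common demand. Hence all inventories agree at the end of the block with probability at least $\beta$.

The all-ones recommendation sets every willingness to $\bar R$. Taking it as $a^\circ$ proves Assumption 1(b).

For Assumption 1(a), let $p_j$ be the probability that inventories differ at the start of block $j$. Then
$$p_{j+1}\le(1-\beta)p_j+C_0m\eta^{jm}.$$
The expected absolute reward difference in block $j$ is at most $m(p_j+C_0m\eta^{jm})$. The sum over $j$ is bounded independently of the horizon and the lead times. The remaining claim follows from Theorems 1 and 4(a). ∎
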